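# Learning Meaning from Finite-State Speakers Amid Boundedly Many Arbitrary Distractors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Angluin and Becerra-Bonache, in which each word contributes a fixed predicate, or nothing, to the meaning of an utterance. The learner hears random utterances from an unknown hidden Markov source. Each comes with at most $C$ candidate meanings. One of them is correct, and the others may depend on the utterance in any way.

We give a learning algorithm that runs in time $N^{O(C)}$ for fixed accuracy, where $N$ bounds the numbers of words, predicates and hidden states, and the length of an utterance. On hearing a new utterance, it either abstains or returns a set containing the true meaning. With high probability it returns only meanings that would have been among the candidates. If every wrong meaning is absent from the candidates with probability bounded below, then with high probability it returns the true meaning alone.

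The syntax of these sources cannot be learned efficiently if local pseudorandom generators with polynomial stretch exist. Under that assumption, meaning is learnable where syntax is not. We also prove an $N^{\Omega(C)}$ lower bound for statistical query learners. The algorithm extends to denotation in situations with a bounded focus of attention and, with a larger exponent, to sources with bounded dependence between prefix and suffix.

## 1 Introduction

In 2008, Angluin and Becerra-Bonache [1] proposed a model in which a learner works out what words mean before acquiring a grammar. Their learner intersects the situations in which a word is used, and they proved that it converges under six assumptions. They also recorded what this leaves open. The assumptions fail in two of their test languages. The method cannot give meanings to two words that always occur together. The number of examples needed is not well understood, and the wrong readings that a situation suggests are correlated with the right one.

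This paper addresses the question behind these difficulties: *can meaning be learned efficiently from ambiguous evidence, even when the syntax cannot?*

Earlier work covers parts of the question. Mathematical analyses of cross-situational learning [4, 20] present each item with its own set of possible meanings, so the learner need not decide which word contributes which part of a meaning. Siskind [19] and Kate and Mooney [13] treat whole utterances with several candidate meanings, and evaluate their methods by experiment. The theory of partial labels [6, 16] allows arbitrary distractors, and bounds the sample size for a learner that can find a consistent hypothesis. However, finding a consistent homomorphism is NP-complete even for one utterance with one candidate [9]. Transducer inference [17] requires exact outputs. We know of no earlier polynomial-time guarantee for ordered meanings with silent words when distractors may depend arbitrarily on the utterance.

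We prove such a guarantee for every fixed number $C$ of candidates and every finite-state source (Theorem 6). Nothing is assumed about which words co-occur or how the distractors are chosen. The learner does not estimate the source, and its hypothesis is a procedure for computing meanings rather than a table of word meanings.

The same algorithm identifies the thing that an utterance denotes, provided that each training example narrows the teacher's description to $C$ chains of things (Theorem 8). With exponent $O(C^2)$, it applies to any source with bounded dependence between prefix and suffix, whatever its grammar (Theorem 9). These results remove the co-occurrence and identifiability assumptions of [1]. In exchange, they require random examples and a bound on the ambiguity, which [1] does not.

The dependence on $C$ appears to be inherent. Statistical query learners need $N^{\Omega(C)}$ resources even when the meaning is identifiable (Theorem 10). Under the pseudorandomness assumption of Daniely and Vardi [7], the exponent must grow with $C$ for every algorithm, and syntax remains hard even when exact meanings are supplied (Theorem 11).

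Several of our tools are borrowed. Multiplying alternatives together and linearizing the product is the method of Arora and Ge [3] and of Vidal, Ma and Sastry [21]. Learning a linear span by closure follows [12], and learners that may abstain but never err are due to Rivest and Sloan [18]. Lemma 4 concerns an ideal generated by powers of linear forms [2], and is dual to a case of the multiplicity bound in [8]. The new step is to splice utterances together so as to show that the unknown alignment of words with predicates has low algebraic degree.

Section 2 defines the model. Section 3 develops a simple strategy and explains where it stops. Section 4 gives the algorithm and its proof, Section 5 gives the lower bounds, and Section 6 discusses what remains.

## 2 A Model of Meaning and Ambiguous Evidence

### 2.1 Meaning functions

Let $W$ be a set of $n$ **words** and $Y$ a finite set of **predicates**. We write $\varepsilon$ for the empty sequence. We retain the state-independence assumption of [1].

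**Assumption 1.** *There is a function $\gamma:W\to Y\cup\{\varepsilon\}$ such that the meaning of $u=w_1\cdots w_T$ is $\gamma(u)=\gamma(w_1)\cdots\gamma(w_T)$.*

A word $w$ is **silent** if $\gamma(w)=\varepsilon$. By padding with a silent word, we take all utterances to have length $T$.

A known subset $Y_1\subseteq Y$ of predicates is **counted**. Let $\lambda(w)=1$ if $\gamma(w)\in Y_1$ and $\lambda(w)=0$ otherwise, and extend $\lambda$ to sequences by addition. The **position** of the $t$-th word of $u$ is

$$p_t(u)=\lambda(w_1\cdots w_{t-1}).$$

For an integer-valued function $g$ on $\{0,\dots,T\}\times(Y\cup\{\varepsilon\})$, define the **local sum**

$$H_g(u)=\sum_{t=1}^T g\bigl(p_t(u),\gamma(w_t)\bigr).$$

### 2.2 Sources

**Assumption 2.** *Utterances are generated by a random sequence $q_0,w_1,q_1,\dots,w_T,q_T$, where each hidden state $q_t$ takes at most $m$ values. Given $q_{t-1}$, the pair $(w_t,q_t)$ is independent of everything earlier.*

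The transition probabilities are unknown and may depend on $t$. Examples include a hidden Markov model conditioned to stop within $T$ steps, and the uniform distribution on the sentences of length at most $T$ accepted by a deterministic automaton with $m-1$ states. The learner is given $C$ and a bound

$$N\ge\max\{n,|Y|,m,T,2\}.$$

Words that contribute up to $B$ predicates can be handled within this model. Replace each word $w$ by $(w,1)\cdots(w,B)$. The new source has length $BT$ and at most $mn$ states.

### 2.3 Candidate meanings

In the **meaning task**, $Y_1=Y$. An example is a pair $(u,K)$, where $K$ is a set of at most $C$ sequences of at most $T$ predicates, and $\gamma(u)\in K$. Examples are independent and identically distributed. The conditional distribution of $K$ given $u$ is arbitrary.

The learner produces a procedure $A$ that sees an utterance alone and may abstain by returning $\bot$. It **learns meanings with failure probability $\delta$** if the following hold.

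1. For every training sample and every $u\in W^T$, the answer $A(u)$ is either $\bot$ or a set of at most $C$ sequences containing $\gamma(u)$.
2. For a fresh example $(u,K)$, we have $A(u)\ne\bot$ and $A(u)\subseteq K$ with probability at least $1-\delta$. The probability is over the training sample and the fresh example.

In general we cannot ask for a single answer. If $K$ is always $\{\gamma(u),\gamma'(u)\}$, nothing distinguishes $\gamma$ from $\gamma'$. The following condition, which bounds the ambiguity degree of [6], excludes this possibility. We use it only where stated.

**Assumption 3.** *There is $\alpha>0$ such that $\Pr[v\notin K\mid u]\ge\alpha$ for every utterance $u$ of positive probability and every $v\ne\gamma(u)$.*

### 2.4 Situations and attention

In the **denotation task**, $Y$ consists of unary predicates, binary predicates and the reversals of the binary predicates. The counted predicates are the binary ones and their reversals. A **situation** $S$ is a finite set of ground atoms about things, which we regard as closed under reversal.

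A **view** of length $l$ is a sequence $(o_0,\dots,o_l)$ of distinct things. It **supports** the pair $(p,y)$ in either of two cases:

- $y$ is unary, $p\le l$ and $y(o_p)\in S$;
- $y$ is binary, $p<l$ and $y(o_p,o_{p+1})\in S$.

A **match** of $u$ is a view of length $\lambda(u)$ that supports $(p_t(u),\gamma(w_t))$ for every word $w_t$ that is not silent. If the match is unique, then $u$ **denotes** its first thing. This is the path-mapping semantics of [1], with the first thing mentioned as the denotation.

A **focus** is a set of at most $C$ views that begin with the same thing. Every situation is presented with a list of foci. A training example consists of a situation, an utterance that denotes in it, and a listed focus containing the match. Examples are again independent and identically distributed, with an arbitrary conditional distribution given the utterance. In a test example the focus is not indicated, and the learner must name the denoted thing or abstain.

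For instance, suppose that any two things are joined by at most $C$ simple paths of binary relations. We may list one focus for each ordered pair of things. The teacher then indicates a focus by pointing at the first and last things mentioned. The numbers of unmentioned things and properties are unrestricted.

## 3 Strategies for Learning from Ambiguous Examples

### 3.1 A multiplicative strategy

An example says that one of $C$ equations holds. Their product is a single equation that certainly holds, so we can collect such products and take their span.

**Lemma 1.** *Let $X_1,\dots,X_{s+1}$ be independent and identically distributed, each being either $\bot$ or a vector in $\mathbb Q^d$. The probability that $X_{s+1}$ is a vector outside the span of the earlier vectors is at most $d/(s+1)$.*

*Proof.* The vectors that lie outside the span of all the others are linearly independent, so there are at most $d$ of them. By symmetry, each index is equally likely to be one of these. □

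**Lemma 2.** *Let $f$ be an unknown integer-valued function of utterances. Suppose there is a fixed unknown $\Theta\in\mathbb Q^d$ such that, for each $u$ in a recognizable set $U$, we can compute vectors $\Phi_0(u),\dots,\Phi_C(u)$ with*

$$f(u)^j=\langle\Theta,\Phi_j(u)\rangle\qquad(0\le j\le C).$$

*Suppose we receive $s$ independent, identically distributed examples $(u,Z)$, where $Z$ is a set of at most $C$ integers containing $f(u)$. Then linear algebra and integer root finding yield a procedure $A$ with two properties.*

1. *$A(u)$ is always either $\bot$ or a set of at most $C$ integers containing $f(u)$.*
2. *For a fresh example, the probability that $u\in U$ but $A(u)$ is not a subset of $Z$ is at most $d/(s+1)$. Here $\bot$ counts as not being a subset.*

*Proof.* For a polynomial $\rho(x)=\sum_{j\le C}c_jx^j$, put $\Phi_\rho(u)=\sum_jc_j\Phi_j(u)$. Then $\langle\Theta,\Phi_\rho(u)\rangle=\rho(f(u))$.

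Let $\rho_Z(x)=\prod_{z\in Z}(x-z)$. Let $V$ be the span of the vectors $\Phi_{\rho_Z}(u)$ over the training examples with $u\in U$. Every vector in $V$ is orthogonal to $\Theta$.

Given $u\in U$, compute the linear space

$$I(u)=\{\rho:\deg\rho\le C,\ \Phi_\rho(u)\in V\}.$$

Return $\bot$ if $u\notin U$ or $I(u)=\{0\}$. Otherwise return the common integer roots of $I(u)$. Every member of $I(u)$ vanishes at $f(u)$, which proves (1). If $\rho_Z\in I(u)$, every common root belongs to $Z$. Thus (2) follows from Lemma 1. □

Lemma 2 applies at once to $f=\lambda$ and $U=W^T$. The number $\lambda(u)$ is a known linear form in the unknowns $\lambda(w)$, so we may take $\Theta$ to list their monomials of degree at most $C$. There are at most $(n+1)^C$ of these. Every example supplies a set $Z$, namely the lengths of its candidates or of the views in its focus.

We call the resulting procedure $\mathrm{Len}$, and write

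$$\eta=\Pr_u[\mathrm{Len}(u)=\bot].$$

After $s$ examples, the expected value of $\eta$ is at most $(n+1)^C/(s+1)$.

### 3.2 Why lengths are not enough

Suppose words come in pairs that are always used together, and exactly one word of each pair is silent. Every choice of the silent members gives the same total lengths. Yet the positions of the words lying between two partners depend on that choice. Thus even exact lengths leave exponentially many possibilities.

The meaning itself is a polynomial in the unknowns, because the indicator of $p_t(u)=j$ is a polynomial in $p_t(u)$. Its degree may be as large as $T$, however, so direct linearization is too expensive. We will show that for typical utterances, and given a few facts about reference utterances, any function of $C$ positions has degree at most $2C-2$.

## 4 The Learning Algorithm

### 4.1 Splicing utterances

A **cut** is a tuple $\tau=(t_1,\dots,t_C)$ with $1\le t_1\le\dots\le t_C\le T$. Put $t_0=1$. The cut divides the word indices into the possibly empty segments

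$$B_i=\{t:t_{i-1}\le t<t_i\}\qquad(1\le i\le C)$$

and a final segment beginning at $t_C$.

Given utterances $u,u'$ and $a\in\{0,1\}^C$, the **splice** $u^a$ agrees with $u$ on each $B_i$ with $a_i=1$, and with $u'$ everywhere else. We say that $u'$ **anchors** $u$ at $\tau$ if $\mathrm{Len}(u^a)\ne\bot$ for every $a$.

The learner keeps $r$ random utterances as **references**. An utterance is **anchored** if at every cut some reference anchors it. The learner can test this property without knowing the hidden states.

**Lemma 3.** *Fix $\mathrm{Len}$. Under Assumption 2, if the references and $u$ are drawn independently from the source, then*

$$\Pr[u\text{ is not anchored}]\le T^C\left(\frac{m^C}{r+1}+2^C\eta\right).$$

*Proof.* Fix a cut, and generate each utterance together with its hidden states. Call $(q_{t_1-1},\dots,q_{t_C-1})$ its *type*. Given the type, the words in the different segments are independent, by the Markov property.

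Among $r+1$ utterances, at most $m^C$ have a type shared by no other. By symmetry, the probability that no reference has the type of $u$ is at most $m^C/(r+1)$.

Otherwise let $u'$ be the first reference of that type. Condition on the types of all $r+1$ utterances. Then $u$ and $u'$ are independent draws from the source conditioned on their common type. Since the segments are independent, each splice $u^a$ has this same conditional distribution. Hence, for each $a$, the probability that $u'$ exists and $\mathrm{Len}(u^a)=\bot$ is at most $\eta$.

Now sum over the $2^C$ splices and the at most $T^C$ cuts. □

### 4.2 The alignment has low degree

Anchoring restricts every subset sum of certain unknown integers to $C$ values. The next lemma turns this restriction into a degree bound.

**Lemma 4.** *Let $\Delta\subseteq\mathbb Q^k$ be finite. Suppose that for every $a\in\{0,1\}^k$ the linear form $a\cdot z$ takes at most $C$ values on $\Delta$. Then every function $\Delta\to\mathbb Q$ agrees on $\Delta$ with a polynomial of degree at most $2C-2$.*

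*Proof.* We first show that every monomial $z^e=z_1^{e_1}\cdots z_k^{e_k}$ of degree $2C-1$ can be written as

$$z^e=\sum_{a\in\{0,1\}^k}h_a(z)\,(a\cdot z)^C,\qquad \deg h_a\le C-1. \tag{1}$$

For $j\ge0$, define a linear functional $\Lambda_j$ on polynomials in one variable $x$. Given such a polynomial, form its Hermite interpolant of degree at most $j$, using $\lceil(j+1)/2\rceil$ conditions at $0$ and $\lfloor(j+1)/2\rfloor$ conditions at $1$. Let $\Lambda_j$ be the coefficient of $x^j$ in this interpolant. Then $\Lambda_j(x^i)=0$ for $i<j$, and $\Lambda_j(x^j)=1$. Moreover, $\Lambda_j$ is a linear combination of derivatives of order at most $\lfloor j/2\rfloor$, evaluated at $0$ and $1$.

Regard $(a\cdot z)^{2C-1}$ as a polynomial in variables $a_1,\dots,a_k$, and apply $\Lambda_{e_i}$ in the variable $a_i$ for every $i$. A monomial $a^{e'}$ of degree $2C-1$ with $e'\ne e$ has $e'_i<e_i$ for some $i$, so it is annihilated. The result is therefore a nonzero multinomial coefficient times $z^e$.

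The result is also a combination of partial derivatives of $(a\cdot z)^{2C-1}$ with respect to $a$, evaluated at points of $\{0,1\}^k$. Their total order is at most

$$\sum_i\lfloor e_i/2\rfloor\le C-1.$$

Each such derivative is $(a\cdot z)^C$ times a form of degree $C-1$ in $z$. This proves (1).

Since $a\cdot z$ takes at most $C$ values on $\Delta$, its $C$-th power agrees there with a polynomial of degree less than $C$. By (1), every monomial of degree $2C-1$ agrees on $\Delta$ with a polynomial of smaller degree. Repeating this reduction brings any polynomial down to degree at most $2C-2$. Finally, every function on a finite set is given by some polynomial. □

**Lemma 5.** *Fix $\mathrm{Len}$ and the references. There is a vector $\Theta$ of known dimension $d\le rN^{O(C)}$, depending only on $\gamma$ and the references, with the following property. Given an anchored utterance $u$ and functions $g_1,\dots,g_j$ with $0\le j\le C$, the learner can compute a vector $\Phi(u;g_1,\dots,g_j)$ such that*

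$$H_{g_1}(u)\cdots H_{g_j}(u)=\langle\Theta,\Phi(u;g_1,\dots,g_j)\rangle.$$

*The computation is deterministic, and takes time polynomial in $r$, $N^C$ and the lengths of the tables of the $g_i$.*

*Proof.* A **guess** $\sigma$ consists of:

- a reference $u'$ and a cut $(t_1,\dots,t_C)$;
- integers $\ell,p'_1,\dots,p'_C\in\{0,\dots,T\}$;
- words $\tilde w_1,\dots,\tilde w_C$ and values $y_1,\dots,y_C\in Y\cup\{\varepsilon\}$.

The guess is **true** if $\lambda(u')=\ell$ and, for every $i$, we have $p_{t_i}(u')=p'_i$ and $\gamma(\tilde w_i)=y_i$.

The vector $\Theta$ has one coordinate for each guess $\sigma$ and each monomial $\mu$ of degree at most $2C-2$ in the unknowns $\lambda(w)$. This coordinate is the value of $\mu$ if $\sigma$ is true, and is zero otherwise. The number of coordinates is at most

$$r\,T^C(T+1)^{C+1}n^C(|Y|+1)^C(n+1)^{2C-2}=rN^{O(C)}.$$

Expand the product of local sums into $T^j$ terms. Each term involves at most $C$ word indices. For a cut $\tau$ containing those indices, it is therefore a known function

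$$G\Bigl(\bigl(p_{t_i}(u),\gamma(w_{t_i})\bigr)_{i=1}^C\Bigr).$$

It suffices to express this one term as a linear form in $\Theta$.

Let $u'$ be the first reference that anchors $u$ at $\tau$. Write $u|B_i$ for the words of $u$ in the segment $B_i$, and define

$$z_i^*=\lambda(u|B_i)-\lambda(u'|B_i).$$

Each $z_i^*$ is a known linear form in the unknowns $\lambda(w)$. We have

$$\lambda(u^a)=\lambda(u')+a\cdot z^*,\qquad p_{t_i}(u)=p_{t_i}(u')+z_1^*+\dots+z_i^*. \tag{2}$$

Consider the guesses with reference $u'$, cut $\tau$ and words $\tilde w_i=w_{t_i}$. Exactly one of them is true. For each such guess $\sigma$, let $\Delta_\sigma$ be the set of $z\in\{-T,\dots,T\}^C$ satisfying

$$\ell+a\cdot z\in\mathrm{Len}(u^a)\quad\text{for all }a\in\{0,1\}^C,$$

$$0\le p'_i+z_1+\dots+z_i\le T\quad\text{for all }i.$$

Each $\mathrm{Len}(u^a)$ has at most $C$ elements. By Lemma 4, there is a polynomial $Q_\sigma$ of degree at most $2C-2$ such that

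$$Q_\sigma(z)=G\Bigl(\bigl(p'_i+z_1+\dots+z_i,\ y_i\bigr)_{i=1}^C\Bigr)\qquad(z\in\Delta_\sigma).$$

The learner finds one by solving, according to a fixed rule, a linear system with at most $(2T+1)^C$ equations and at most $8^C$ unknowns.

For the true guess, (2) and the soundness of $\mathrm{Len}$ give $z^*\in\Delta_\sigma$. Hence our term equals

$$\sum_\sigma \mathbf 1[\sigma\text{ is true}]\;Q_\sigma(z^*).$$

Substitute the linear forms $z_i^*$ and expand in monomials of the unknowns $\lambda(w)$. The result is a linear form in $\Theta$ with known coefficients. All the enumerations, linear systems and expansions have size polynomial in $r$, $N^C$ and the input tables. □

### 4.3 The algorithm

The learner uses three independent groups of examples.

**Lengths.** Draw $\lceil3(2T(n+1))^C/\delta\rceil$ examples and construct $\mathrm{Len}$ as in Section 3.1.

**References.** Draw $r=\lceil3(NT)^C/\delta\rceil$ examples and keep their utterances. This fixes the set of anchored utterances, and the dimension $d$ and map $\Phi$ of Lemma 5.

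**Meanings or denotations.** Draw $\lceil3d/\delta\rceil$ examples and proceed according to the task.

For the meaning task, number the predicates $1,\dots,|Y|$ and identify them with their numbers. Put $b=|Y|+1$, and encode a sequence injectively by

$$\mathrm{code}(y_1\cdots y_l)=\sum_{i=1}^l y_i\,b^{i-1}.$$

With $g(p,y)=yb^p$ and $g(p,\varepsilon)=0$, we have $\mathrm{code}(\gamma(u))=H_g(u)$. Lemma 5 expresses the powers of this number up to the $C$-th as linear forms in $\Theta$. Apply Lemma 2 with $f=H_g$, with $U$ the set of anchored utterances, and with $Z$ the set of codes of the candidates. Return the sequences whose codes the resulting procedure outputs, and abstain when it does.

For the denotation task, associate a function $g_o$ with each view $o$. Let $g_o(p,y)=1$ if $y\ne\varepsilon$ and $o$ does not support $(p,y)$, and let $g_o(p,y)=0$ otherwise. For a focus $F$, Lemma 5 gives a vector $\Phi(u;F)$ with

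$$\langle\Theta,\Phi(u;F)\rangle=\prod_{o\in F}H_{g_o}(u). \tag{3}$$

Let $V$ be the span of these vectors over the training examples whose utterances are anchored. Given a test example with $u$ anchored, search for a listed focus $F$ with $\Phi(u;F)\in V$, and name its first thing. Abstain if $u$ is not anchored or there is no such focus.

### 4.4 Correctness of the algorithm

**Theorem 6.** *Under Assumptions 1 and 2, the algorithm learns meanings with failure probability $\delta$ from examples with at most $C$ candidates, however the distractors are distributed. Training and prediction take time $N^{O(C)}\delta^{-O(1)}$.*

*Proof.* Lemmas 2 and 5 show that every answer other than $\bot$ has at most $C$ elements and contains $\gamma(u)$.

By Lemma 3 and the bound on the expected value of $\eta$, a fresh utterance fails to be anchored with probability at most $\delta/3+\delta/3$. Now condition on the first two groups of examples. Then $\Theta$, $\Phi$ and the set of anchored utterances are fixed, and the third group is independent of them. By Lemma 2, the probability that the fresh utterance is anchored but the answer is not a subset of $K$ is at most $\delta/3$.

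We have $r=N^{O(C)}/\delta$ and $d=N^{O(C)}/\delta$, and the tables of $g$ have length polynomial in $N$. Lemma 5, rational linear algebra and integer root finding give the time bound. □

**Corollary 7.** *Under Assumptions 1, 2 and 3, the algorithm run with failure probability $\alpha\delta$ returns exactly $\{\gamma(u)\}$ with probability at least $1-\delta$. It takes time $N^{O(C)}(\alpha\delta)^{-O(1)}$.*

*Proof.* Condition on the training sample and on $u$. If $A(u)\ne\{\gamma(u)\}$, then $A(u)$ is $\bot$ or contains a wrong meaning. In either case it fails to be a subset of $K$ with probability at least $\alpha$. Hence $\alpha\Pr[A(u)\ne\{\gamma(u)\}]\le\alpha\delta$. □

**Theorem 8.** *Under Assumptions 1 and 2, consider the denotation task with foci of at most $C$ views. Whenever a test utterance denotes, the algorithm either abstains or names the denoted thing. On a fresh example from the training distribution, it abstains with probability at most $\delta$. Its running time is polynomial in $N^C$, $1/\delta$ and the sizes of the situations with their lists of foci.*

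*Proof.* The sum $H_{g_o}(u)$ counts the words whose contributions the view $o$ does not support.

Suppose this sum is zero and $o$ has length $l$. Then $\lambda(u)\le l$, since otherwise some binary predicate would occur at position $l$, where it is not supported. Thus the first $\lambda(u)+1$ things of $o$ form a match. Conversely, the sum is zero when $o$ is a match.

Every training focus contains a match, so (3) shows that $V$ is orthogonal to $\Theta$. If $\Phi(u;F)\in V$, then the product in (3) vanishes, and some view of $F$ begins with a match. When $u$ denotes, its match is unique. The first thing of $F$ is therefore the denoted thing.

A fresh utterance is anchored with probability at least $1-2\delta/3$. By Lemma 1, the probability that it is anchored but the vector of its withheld focus lies outside $V$ is at most $\delta/3$. In all other cases the search succeeds. The time bound follows as in Theorem 6, with one test for each listed focus. □

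### 4.5 Beyond finite-state sources

At the price of a larger exponent, we can dispense with hidden states altogether. Write $D$ for the distribution of utterances.

**Assumption 4.** *For every $t$ there are probability distributions $\nu$ on $W^{t-1}$ and $\nu'$ on $W^{T-t+1}$ such that $D(xy)\le m\,\nu(x)\nu'(y)$ for all $x$ and $y$.*

Assumption 2 implies Assumption 4. Take $\nu$ to be the distribution of the prefix, and $\nu'$ the unweighted average of the suffix distributions of the possible states $q_{t-1}$.

Conditioning on an event of probability at least $1/k$ multiplies $m$ by at most $k$. Thus Assumption 4 allows a finite-state source to be filtered through an arbitrary grammar, as long as that grammar accepts a polynomial fraction of its utterances.

**Theorem 9.** *With Assumption 4 in place of Assumption 2, the learning guarantees of Theorems 6 and 8 can be achieved in time $(N^C/\delta)^{O(C)}$, times a polynomial in the sizes of any situations and lists of foci.*

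*Proof.* Construct $\mathrm{Len}$ as before, so that the expected value of $\eta$ is at most $\delta/(6T)$. Say that a suffix $y$ **covers** a prefix $x$ if $\mathrm{Len}(xy)\ne\bot$.

Fix $t$, and let $D_1$ and $D_2$ be the distributions of the prefix and the suffix. Let $U_i$ be the set of prefixes covered by none of the suffixes of the first $i$ references, and put $\mu_i=D_1(U_i)$. The set

$$E_i=\{(x,y):x\in U_i,\ y\text{ covers }x\}$$

has $D$-probability at least $\mu_i-\eta$.

Let $\zeta=\delta/(12T)$. Delete the pairs with $D_1(x)<\zeta\nu(x)$ or $D_2(y)<\zeta\nu'(y)$. This removes probability at most $2\zeta$, and the remaining pairs satisfy $D(xy)\le m\zeta^{-2}D_1(x)D_2(y)$. Consequently,

$$\mathbb E[\mu_i-\mu_{i+1}\mid U_i]=(D_1\times D_2)(E_i)\ge\frac{\zeta^2}{m}(\mu_i-\eta-2\zeta).$$

The $\mu_i$ are nonincreasing and lie in $[0,1]$. Summing over $i<r$ gives

$$\mathbb E[\mu_r]\le\eta+2\zeta+\frac{m}{\zeta^2r}.$$

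Take $r=\lceil3TN/(\zeta^2\delta)\rceil$. With probability at least $1-2\delta/3$, all $T$ proper prefixes of a fresh utterance are covered by suffixes of references. These utterances replace the anchored ones.

Suppose the prefix $x$ before $w_t$ is covered by the reference suffix $y$. Given a correct guess of $\lambda(y)$, the position $p_t(u)$ lies in the known set $\mathrm{Len}(xy)-\lambda(y)$, which has at most $C$ elements. Given also a correct guess of $\gamma(w_t)$, the term $g(p_t(u),\gamma(w_t))$ is therefore a known polynomial of degree less than $C$ in $p_t(u)$.

As in Lemma 5, it follows that each local sum is a known linear form in a fixed vector $\Theta'$. Its coordinates are indicators of guesses times monomials of degree less than $C$, together with the constant $1$. Its dimension is $rN^{O(C)}$.

Products of at most $C$ local sums are then linear forms in the $C$-th tensor power of $\Theta'$, which has dimension $(N^C/\delta)^{O(C)}$. The last step of the algorithm and its proofs are unchanged. □

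## 5 Limits on Learning

### 5.1 The number of candidates

A **statistical query** [14] of tolerance $\xi$ specifies a function $\psi(u,K)\in[-1,1]$ and receives its expectation to within $\xi$. The proof below uses the orthogonality argument of [5], and distractors that match low moments in the manner of [10].

**Theorem 10.** *For every $C\ge3$ there is $\alpha>0$ with the following property. For every $h\ge1$ there is a family of meaning tasks with $(2C-3)2^h$ words, one predicate, $T=2C-3$, $m=1$ and $C$ candidates, all satisfying Assumption 3 with this $\alpha$. Any learner that predicts $\gamma(u)$ with probability at least $9/10$ throughout the family, using $Q$ statistical queries of tolerance $\xi$, has*

$$Q/\xi^2\ge(2^h/16)^{C-1}.$$

*Proof.* Put $e=C-2$, so that $T=2e+1$. The $t$-th word is $(t,i_t)$, where the $i_t$ are independent and uniform in $\mathbb F_2^h$.

For $\theta=(\theta_1,\dots,\theta_T)\in(\mathbb F_2^h)^T$, put $s_t=\langle\theta_t,i_t\rangle\in\{0,1\}$. The word $(t,i_t)$ contributes the predicate if $s_t=1$, and is silent otherwise. We identify a meaning with its length $L=\sum_ts_t$.

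*The distractors.* Let $B(\ell)=2^{-T}\binom T\ell$. Let $O(\ell)$ consist of the $e+1$ members of $\{0,\dots,T\}$ whose parity is opposite to that of $\ell$. For every polynomial $q$ of degree at most $e$,

$$\sum_{\ell\text{ even}}B(\ell)q(\ell)=\sum_{\ell\text{ odd}}B(\ell)q(\ell). \tag{4}$$

Define Lagrange coefficients $c(\ell,L)$ by requiring

$$q(\ell)=\sum_{L\in O(\ell)}c(\ell,L)\,q(L)$$

for all such $q$. Apply (4) to the polynomial that is $1$ at $L$ and $0$ at the other points of the same parity. This gives

$$\sum_{\ell\in O(L)}B(\ell)c(\ell,L)=B(L). \tag{5}$$

Let $K_\ell=\{\ell\}\cup O(\ell)$, a set of $C$ meanings. Given $L$, present $K_\ell$ with probability $B(\ell)\rho_\ell(L)$, where

$$\rho_\ell(L)=\begin{cases}\alpha/B(\ell)&\text{if }L=\ell,\\ 2-\alpha\,c(\ell,L)/B(L)&\text{if }L\in O(\ell),\\ 0&\text{otherwise.}\end{cases}$$

Choose $0<\alpha\le2^{-T}$ so small that the middle expression is always at least $1$. By (5), the probabilities sum to $1$. The presented set always contains $L$.

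A wrong meaning of the same parity as $L$ is absent from $K_L$. A wrong meaning of the opposite parity is absent from $K_\ell$ for every other $\ell\in O(L)$, and there is at least one such $\ell$. Each of these sets is presented with probability at least $\alpha$, so Assumption 3 holds.

For $\deg q\le e$, the definition of $c$ and (4) give

$$\sum_LB(L)\rho_\ell(L)q(L)=\sum_LB(L)q(L).$$

Regard $\rho_\ell$ as a function of the bits $s_t$. It is nonnegative and has mean $1$ on the uniform cube. The average of a character on $j$ bits over the strings of weight $L$ is a polynomial of degree at most $j$ in $L$. Hence the Fourier coefficients $\hat\rho_\ell(J)$ vanish for $1\le|J|\le e$. All its other coefficients have absolute value at most $1$.

*The queries.* In the null distribution, $u$ comes from the source and $K_\ell$ is chosen independently with probability $B(\ell)$. For a query $\psi$, put

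$$f_J(u)=\sum_\ell B(\ell)\hat\rho_\ell(J)\psi(u,K_\ell),$$

so that $|f_J|\le1$. Then

$$\mathbb E_\theta[\psi]-\mathbb E_{\rm null}[\psi]=\sum_{|J|>e}\mathbb E_u\Bigl[f_J(u)\,(-1)^{\sum_{t\in J}\langle\theta_t,i_t\rangle}\Bigr].$$

For uniformly random $\theta$, Parseval's identity bounds the mean square of the $J$-th summand by $2^{-h|J|}$. There are at most $2^T$ summands. The difference therefore exceeds $\xi$ in absolute value with probability at most $4^T2^{-h(C-1)}\xi^{-2}$.

Let the oracle return the null expectation whenever that is allowed. Except with probability

$$p=Q\,4^T2^{-h(C-1)}\xi^{-2},$$

the learner outputs the hypothesis that it would produce from null answers alone. That hypothesis is independent of $\theta$. Unless all the $i_t$ are zero, the parity of $L$ is uniform over the choice of $\theta$. So the hypothesis is correct with probability at most $1/2+2^{-hT}\le5/8$.

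It follows that $9/10\le5/8+p$, and thus $p\ge1/4$. Since $4^{T+1}=16^{C-1}$, the stated bound follows. □

Our algorithm uses exact linear algebra on individual examples, so it is not itself a statistical query learner. Theorem 10 is thus evidence, rather than proof, that the exponent $O(C)$ is optimal among all algorithms.

### 5.2 Meaning and syntax

For general algorithms we use the assumption of Daniely and Vardi [7] about Goldreich's generator [11].

**Assumption 5.** *For every constant $c>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $n^c$ independent uniform $k$-tuples $(i_1,\dots,i_k)$ of distinct indices in $\{1,\dots,n\}$. Given these tuples, no probabilistic polynomial-time algorithm distinguishes with advantage greater than $1/3$ between uniformly random labels and the labels $P(s_{i_1},\dots,s_{i_k})$ for a uniformly random $s\in\{0,1\}^n$.*

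The next proof adapts their reductions. The hardness of learning probabilistic automata goes back to [15].

**Theorem 11.** *Under Assumption 5, the following hold for sources satisfying Assumption 2.*

1. *There is no constant $c$ such that, for every fixed $C$, meanings can be learned with failure probability $1/10$ in time $O(N^c)$. This holds even for $m=1$.*
2. *No algorithm running in time polynomial in $N$ predicts the last word of a fresh utterance from its other words with probability at least $9/10$. This holds even if exact meanings accompany all training utterances and the grammar determines the last word uniquely.*

*Proof.* Suppose that either task can be done in time $O(N^c)$, with $c\ge1$. Take $k$ and $P$ from Assumption 5 with exponent $c+1$. The predicate $P$ is necessarily nonconstant.

Choose $k$ disjoint blocks of $\lfloor n/k\rfloor$ indices. Keep only the tuples whose $t$-th index lies in the $t$-th block for every $t$. With probability $1-o(1)$ this leaves $\Omega(n^{c+1})$ tuples, which are independent and uniform on the product of the blocks. These suffice to run the learner and to supply one fresh test tuple.

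For (1), use the tuple as an utterance, with $\gamma(i)=s_i$ and $Y=\{0,1\}$. For a tuple with label $y$, present the candidate set $P^{-1}(y)$. Here $m=1$ and $C\le2^k$. Predict the test label by applying $P$ to any member of the learner's answer.

For (2), append the label to the tuple as a last word, and let every word be its own predicate. The hidden state records the bits $s_{i_t}$ encountered so far, so $m\le2^k$. The source is uniform on a language accepted by an automaton with $O(2^k)$ states. Predict the test label by predicting the last word.

In both cases $N=O(n)$. Stop the learner at its time bound, guess arbitrarily if it gives no usable answer, and accept if the prediction equals the test label. The acceptance probability is at least $9/10-o(1)$ for pseudorandom labels, and is $1/2\pm o(1)$ for random labels. This contradicts Assumption 5. □

## 6 Discussion and Future Work

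Corollary 7 and Theorem 11 give a computational sense in which meaning precedes syntax. With a bounded number of candidates, each wrong one being absent with probability bounded below, a learner comes to understand almost everything a finite-state speaker says in polynomial time. Under Assumption 5, no such learner can always discover how the speaker's sentences must end. Our learner uses the grammar only through the fact that pieces of typical utterances can often be exchanged.

The results also give a role to the focus of attention, which [1] raised as a way to keep matching feasible. In our model, the number of alternatives left by attention sets the exponent of the learning time. The length of a description, and the amount of unmentioned detail in a situation, affect only the base.

Several restrictions remain. We require the true meaning to be among the candidates in every training example, and it would be valuable to tolerate a constant rate of omissions. We do not know whether the exponent $O(C^2)$ of Theorem 9 can be reduced to $O(C)$, or whether arbitrary distractors can be tolerated for context-free sources. Our constants have not been optimized, and we have not tested the algorithm on natural language samples. Finally, we have treated only comprehension. Theorem 11 suggests that production needs another kind of evidence, for which the corrections proposed in [1] are a natural candidate.
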